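# Rigidity of the bias exponent in data-adaptive smoothing of non-regular parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider kernel smoothing of a density, or of a causal dose-response curve, at a point. Bibaut and van der Laan (2017) choose the smoothing level by assuming that the bias at that point is asymptotically a power of the bandwidth, and then estimating the exponent. We ask at how many points of a fixed curve this exponent can differ from the order of the kernel.

For the Gaussian kernel and the usual polynomial kernels, and for every bounded measurable curve, these points form a set of Hausdorff and packing dimension zero. The exponent may depend on the point, and slowly varying factors are allowed. If the power law is required only up to constant factors, the set is still Lebesgue null. We characterize the compact sets on which a non-classical power law can hold uniformly, which shows that dimension zero cannot be improved. The answer depends on the kernel. For kernels proportional to $\exp(-|u|^a)$, the dimension is zero whenever $a>1$, but it can be one when $a=1$.

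As a consequence, for a standard second-order kernel, the power-law assumption leads to the classical bandwidth rate $n^{-1/5}$ at every point where it holds, apart from a set of dimension zero.

## 1 Introduction

### 1.1 Statistical formulation

Let $O_1,\dots,O_n$ be an i.i.d. sample from a distribution $P_0$. We are interested in target parameters $\Psi_x(P_0)=f(x)$ that are the values of a curve $f:\mathbb R\to\mathbb R$. We assume only that $f$ is bounded and Borel measurable.

**Example 1: density at a point.** The observations are real and $f$ is their Lebesgue density.

**Example 2: dose-response curve.** An observation $O=(W,A,Y)$ consists of covariates, a dose in $[0,1]$ and a bounded outcome. The conditional density $g_0(a\mid W)$ of the dose is known. The curve is $f(x)=E_{P_0}E_{P_0}[Y\mid A=x,W]$, extended by zero outside $[0,1]$.

### 1.2 Smoothed target parameters and the power-law assumption

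In a nonparametric model these parameters are not pathwise differentiable, so one estimates a smoothed version instead. For a kernel $K$ and a bandwidth $\delta>0$, the smoothed parameter and its bias are
$$\Psi_{x,\delta}=\int K(u)f(x+\delta u)\,du,\qquad b(x,\delta)=\Psi_{x,\delta}-f(x).$$

The central assumption of Bibaut and van der Laan (2017), labelled A1 there, implies that at the point of interest
$$b(x,\delta)\sim c\,\delta^{\beta}\quad\text{as }\delta\to0,\qquad\text{for some } c\neq0,\ \beta>0. \tag{1}$$
They estimate $c$ and $\beta$ at large bandwidths and extrapolate down to the optimal bandwidth, which has order $n^{-1/(2\beta+1)}$.

If $K$ has order $k$, and $f$ is smooth with $f^{(k)}(x)\ne0$, then (1) holds with $\beta=k$. Estimating $\beta$ is useful because other values can occur, for example at a cusp. This is also the advantage claimed over a global bandwidth such as that of Kennedy et al. (2017).

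### 1.3 Question and approach

*For a fixed curve, how large can the set of points be at which (1) holds with $\beta\neq k$?*

Hölder regularity suggests no restriction, since a curve can have Hölder exponent $1/2$ everywhere. However, the biases at different points are linked. Take $x_1<x_2<x_3$ and write
$$D=x_3-x_1,\qquad p=(x_2-x_1)/D,\qquad q=(x_3-x_2)/D. \tag{2}$$
The interval with center $x_2$ and radius $D$ is the union of two adjacent intervals. One has center $x_1$ and radius $qD$, and the other has center $x_3$ and radius $pD$. For the uniform kernel this gives
$$\Psi_{x_2,D}=q\,\Psi_{x_1,qD}+p\,\Psi_{x_3,pD}.$$

We derive a family of such relations for general kernels by Mellin deconvolution. Three power laws with exponent $\beta\ne k$ can nearly satisfy these relations only if $p$ or $q$ is small. A set in which all small triples degenerate in this way has dimension zero.

### 1.4 State of the art

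**Estimation of the bias exponent.** Kotlyarova, Schafgans and Zinde-Walsh (2011) also estimate an unknown bias rate. Neither they nor Bibaut and van der Laan (2017) study the set of points at which such a rate exists.

**Self-similarity conditions.** Giné and Nickl (2010) and Armstrong (2021) construct adaptive confidence bands under conditions of the form $\sup_x|b(x,\delta)|\asymp\delta^\beta$ along dyadic bandwidths. Giné and Nickl show that their condition is topologically generic in Hölder classes. Our results show that the situation is very different without the supremum over $x$.

**Fractional difference quotients.** The closest results that we know come from real analysis. Chen, Yan and Zhang (2010) show that local fractional derivatives vanish almost everywhere. Mozolyako and Nicolau (2019) study the points at which the divided differences of a Hölder function are bounded below.

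Castro, Llorente and Nicolau (2018, Theorem 1.1) prove a law of the iterated logarithm that applies to our setting. Suppose that $K$ has compact support and that $f$ is globally $\beta$-Hölder with $\beta<k$. Their theorem gives $\int_\epsilon^1b(x,\delta)\delta^{-\beta-1}d\delta=o(\log(1/\epsilon))$ almost everywhere. Hence $|b(x,\delta)|\asymp\delta^\beta$ holds only on a null set. This conclusion concerns one exponent, which must match the global smoothness of $f$, and it gives no bound on dimension. Marstrand's (1964) theorem on densities of measures is an analogous rigidity statement.

**Origin of the tools.** Splitting an interval into intervals with prescribed centers is a standard device in symmetric differentiation (Thomson, 1994). The logarithmic average in the proof of Theorem 2 is the one used by Castro, Llorente and Nicolau. Theorem 4 uses polynomial approximation to prescribe an analytic function along a nowhere dense family of rays, an idea of Bagemihl and Seidel (1954).

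### 1.5 Contributions and article organization

Theorem 1 lowers the known bound on the set where (1) holds from measure zero to dimension zero. It requires no smoothness and covers all exponents $\beta\ne k$ at once. Theorem 2 proves the null-set statement for two-sided bounds in the same generality. Theorem 3 identifies the compact sets on which (1) can hold uniformly. Theorem 4 shows that our condition on the kernel has the right threshold.

Section 2 gives the assumptions and the two main lemmas. Section 3 contains the theorems. Section 4 draws the consequences for mean squared error in the two examples, and Section 5 discusses scope. Theorem 1 is deduced from the lemmas in the text, and all other proofs are in the appendix.

## 2 Kernels and a three-point identity

### 2.1 Notations and assumptions

We write $u\asymp v$ if $u/v$ eventually lies between two positive constants. The letter $C$ denotes positive constants that may change from line to line. For an even function $\psi$, let $\tilde\psi(s)=\int_{\mathbb R}|t|^s\psi(t)\,dt$ be its Mellin transform.

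**K1.** The kernel $K$ is even and bounded, $\int K=1$, and $\int|u|^j|K(u)|\,du<\infty$ for all $j\ge0$.

**K2.** For some even $k\geq2$, the zeros of $\tilde K$ in $\{\Re s>-1\}$ are exactly $2,4,\dots,k-2$, and they are simple. For $k=2$ there are none. Thus $k$ is the order of $K$.

**K3.** There is $\theta\in(0,\pi/2)$ such that, on each strip $-1/2\le\Re s\le m$, we have $|\tilde K(s)|\ge e^{-\theta|\Im s|}$ when $|\Im s|$ is large enough.

**Discussion of the assumptions.** Let $z=(s+1)/a$ with $a>0$, and let $\mu\ge0$. For $K\propto(1-|u|^a)^\mu$ on $[-1,1]$, we have $\tilde K\propto\Gamma(z)/\Gamma(z+\mu+1)$. This has no zeros in $\{\Re s>-1\}$ and decays polynomially. So the uniform, triangular, Epanechnikov, biweight and tricube kernels satisfy K1–K3.

For $K\propto e^{-|u|^a}$, we have $\tilde K\propto\Gamma(z)$. By Stirling's formula, K3 holds exactly when $a>1$, which includes the Gaussian kernel.

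The usual kernels of order $k$ multiply one of these kernels, with $a=2$, by an even polynomial of degree $k-2$. Their transform is a zero-free factor of the same kind times a polynomial of degree at most $k/2-1$. The roots of that polynomial must be $2,\dots,k-2$, so these kernels are covered too.

**Exceptional sets.** A measurable function $\lambda$, positive near zero, is regularly varying with index $\beta$ if $\lambda(v\delta)/\lambda(\delta)\to v^\beta$ as $\delta\to0$, for every $v>0$. We write $\lambda\in RV_\beta$. Define
$$\mathcal E_\sim(f)=\{x:\ |b(x,\cdot)|\in RV_\beta\text{ for some }\beta\in(0,\infty)\setminus\{k\}\},$$
$$\mathcal E_\asymp(f)=\{x:\ |b(x,\cdot)|\asymp\lambda\text{ for some }\lambda\in RV_\beta,\ \beta\in(0,\infty)\setminus\{k\}\}.$$
The index, the function $\lambda$ and all constants may depend on $x$. Every point satisfying (1) with $\beta\ne k$ lies in $\mathcal E_\sim(f)\subset\mathcal E_\asymp(f)$.

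We use two facts about a point $x\in\mathcal E_\asymp(f)$. First, $b(x,\cdot)$ is continuous, so it has constant sign near zero. Second, if $0<\beta_-<\beta<\beta_+$, then for all small $r$
$$\lambda(r)\ge r^{\beta_+},\qquad |b(x,rv)|\le C\lambda(r)\max(v^{\beta_-},v^{\beta_+})\quad\text{for all }v>0. \tag{3}$$
The first inequality, and the second when $rv$ is below a fixed threshold, follow from Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6). Above the threshold, use that $b$ is bounded and that $\lambda(r)v^{\beta_+}\ge(rv)^{\beta_+}$.

### 2.2 The three-point identity

For any function $H$, put $\Delta H(x,h)=H(x+h)-H(x-h)$. In the notation (2), we have $x_2-D=x_1-qD$, $x_1+qD=x_3-pD$ and $x_3+pD=x_2+D$. Therefore
$$\Delta H(x_2,D)=\Delta H(x_1,qD)+\Delta H(x_3,pD). \tag{4}$$
The next lemma provides functions $H$ whose symmetric increments at $x$ depend only on the bias at $x$.

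**Lemma 1.** *Assume K1–K3 and fix an integer $m>k$. There are $d_0\in(0,1)$, a smooth function $\phi$ that is integrable together with all its derivatives, and real functions $\omega_1,\omega_3,\omega_5,\dots$ on $(0,\infty)$ with the following properties.*

*(i) $|\omega_j(v)|\le Cd_0^{-j}\min(v^{1/2},v^{-m-1})$.*

*(ii) For every bounded Borel $f$ and $r>0$, the function $H_r(y)=\int f(y+rt)\phi(t)\,dt$ satisfies, for all $x$ and $|h|<d_0r$,*
$$\Delta H_r(x,h)=\sum_{j\text{ odd}}(h/r)^jB_j(x,r),\qquad B_j(x,r)=\int_0^\infty b(x,rv)\,\omega_j(v)\frac{dv}v .$$

*(iii) The functions $a_j(\beta)=\int_0^\infty v^\beta\omega_j(v)\,dv/v$ are continuous on $(0,m)$, and $a_1(\beta)a_3(\beta)\neq0$ there unless $\beta=k$.*

Combined with (4), this rules out three well-separated power laws.

**Lemma 2.** *Assume K1–K3. Let $m>k$ be an integer, let $J\subset(0,m)\setminus\{k\}$ be compact, and let $\eta>0$. There is $\epsilon>0$, independent of $f$, with the following property. Suppose that $x_1<x_2<x_3$, that $\beta\in J$, and that $c_1,c_2,c_3$ are nonzero numbers of the same sign with*
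$$|b(x_i,Dv)-c_iv^\beta|\le\epsilon|c_i|(1+v^m)\qquad\text{for all }v>0,\ i=1,2,3. \tag{5}$$
*Then $\min(p,q)\le\eta$.*

## 3 Asymptotic analysis

### 3.1 Exact power laws

**Theorem 1.** *Assume K1–K3. For every bounded Borel function $f$, the set $\mathcal E_\sim(f)$ has packing dimension zero, and hence Hausdorff dimension zero.*

**Proof.** Packing dimension is countably stable. It is therefore enough to treat the points whose index $\beta(x)$ lies in a fixed nondegenerate compact interval $J\subset(0,m)\setminus\{k\}$, where $m>k$ is an integer. Fix $\eta\in(0,1/2)$ and take $\epsilon$ from Lemma 2.

Let $x$ be such a point. By the uniform convergence theorem (Bingham, Goldie and Teugels, 1987, Theorem 1.2.1), $b(x,Dv)/b(x,D)\to v^{\beta(x)}$ locally uniformly in $v$ as $D\to0$. The bound (3), with $\beta_+<m$, controls small and large $v$. Thus
$$\sup_{v>0}\frac{|b(x,Dv)/b(x,D)-v^{\beta(x)}|}{1+v^m}\longrightarrow0 .$$
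The map $\beta\mapsto v^\beta/(1+v^m)$ is continuous on $J$ for the supremum norm in $v$. Hence there are a rational $\beta\in J$, a sign and an integer $N$ such that, for every $D<1/N$, the number $c=b(x,D)$ has that sign and
$$|b(x,Dv)-cv^\beta|\le\epsilon|c|(1+v^m)\quad\text{for all }v>0 .$$

Let $F$ be the set of points with this property for one choice of $\beta$, sign and $N$. There are countably many such sets. By Lemma 2, every triple in $F$ of diameter less than $1/N$ has $\min(p,q)\le\eta$. The same then holds in the closure $\bar F$.

Consider a compact subset of $\bar F$ of diameter $D<1/N$. Each of its points is within $\eta D$ of its minimum or of its maximum. So it is the union of two compact sets of diameter at most $\eta D$. Iterating, it is covered by $2^j$ sets of diameter at most $\eta^jD$, and its upper box dimension is at most $\log2/\log(1/\eta)$.

The points under consideration are covered by countably many such compact sets, so their packing dimension obeys the same bound. Let $\eta\to0$. ∎

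### 3.2 Power laws up to constant factors

The rate of the optimal bandwidth depends only on the order of magnitude of the bias. One might therefore try to weaken (1) to a two-sided bound. This gains only a null set.

**Theorem 2.** *Assume K1–K3. For every bounded Borel function $f$, the set $\mathcal E_\asymp(f)$ is Lebesgue null.*

**Sharpness.** Suppose that $K\ge0$ and that $K$ is bounded below by a positive constant near the origin. For a compact set $E$, take $f=\min(1,\operatorname{dist}(\cdot,E))^\beta$. Then $b(x,\delta)\le C\delta^\beta$ on $E$, and gaps of $E$ near $x$ give lower bounds.

For an integer $N\geq2$, let
$$\mathcal C_N=\Big\{\sum_{j\ge1}e_j(2N)^{-j}:\ e_j\in\{0,2,\dots,2N-2\}\Big\}. \tag{6}$$
Its Hausdorff dimension is $\log N/\log(2N)$. Every small interval of radius $\delta$ centered on $\mathcal C_N$ contains a gap of length comparable to $\delta$. For $E=\mathcal C_N$ we therefore get $b\asymp\delta^\beta$ on $E$. So no dimension bound below one holds in Theorem 2.

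Next let $E$ be the Cantor set obtained by removing the middle proportion $(j+1)^{-2}$ at step $j\ge1$. It has positive measure, and the corresponding gaps have length at least of order $\delta/\log^2(1/\delta)$. Hence $b(x,\delta)=\delta^{\beta+o(1)}$ on $E$. So the two-sided bound cannot be relaxed to the existence of a limiting exponent.

### 3.3 The exceptional sets that occur

For a compact set $E$, let $\eta_E(D)$ be the supremum of $\min(p,q)$ over the triples in $E$ of diameter at most $D$, and zero if there are none. Call $E$ *sparse* if $\eta_E(D)\to0$ as $D\to0$. The next theorem shows that, for uniform power laws, the obstruction in Lemma 2 is the only one.

**Theorem 3.** *Assume K1–K3. Let $E$ be a nonempty compact set, and let $\beta>0$ with $\beta\notin\{2,4,\dots,k\}$. The following are equivalent.*

*(a) There are a bounded Borel $f$ and $c\ne0$ such that $\delta^{-\beta}b(x,\delta)\to c$ uniformly in $x\in E$.*

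*(b) The set $E$ is sparse.*

*In that case $f$ can be taken to be a continuous probability density that is positive on $E$. Moreover, for every gauge function $\Phi$ with $\log\Phi(t)/\log t\to0$ as $t\to0$, some sparse set has positive Hausdorff $\Phi$-measure.*

In particular $\mathcal E_\sim(f)$ can be uncountable, and no gauge of dimension zero refines Theorem 1.

### 3.4 The role of the kernel

The Laplace kernel $K(u)=e^{-|u|}/2$ has $\tilde K(s)=\Gamma(s+1)$. It satisfies K1 and K2 with $k=2$, and it satisfies the inequality in K3 for every $\theta>\pi/2$. Nevertheless Theorem 1 fails for it.

**Theorem 4.** *Let $K$ be the Laplace kernel and let $0<\beta<2$. There are a bounded continuous density $f$ and a set $E$ of Hausdorff dimension one such that $b(x,\delta)\sim c(x)\delta^\beta$, with $c(x)>0$, at every $x\in E$. If $\beta<1$, then also $\partial_\delta b(x,\delta)\sim\beta c(x)\delta^{\beta-1}$.*

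## 4 Examples

Suppose that $\widehat\Psi_n(\delta)$ is unbiased for $\Psi_{x,\delta}$ and has variance $\sigma^2(x,\delta)/n$, where
$$\delta\,\sigma^2(x,\delta)\to\nu(x)\in(0,\infty)\quad\text{as }\delta\to0. \tag{7}$$

**Example 1, continued.** The kernel density estimator satisfies (7) wherever $f$ is continuous and positive, with $\nu(x)=f(x)\int K^2$.

**Example 2, continued.** Let $g_0$ be bounded away from zero, and take
$$\widehat\Psi_n(\delta)=\frac1{n\delta}\sum_{i=1}^nK\Big(\frac{A_i-x}\delta\Big)\frac{Y_i}{g_0(A_i\mid W_i)} .$$
Then (7) holds at each $x\in(0,1)$ where $a\mapsto E\{E[Y^2\mid A=a,W]/g_0(a\mid W)\}$ is continuous and positive.

The benchmark of Bibaut and van der Laan is the oracle risk
$$R_n(x)=\inf_{0<\delta\le\delta_0}\{b(x,\delta)^2+\sigma^2(x,\delta)/n\},$$
where we allow $\delta_0$ to depend on $x$. Call $x$ a *monotone point* if $|b(x,\cdot)|$ is nondecreasing on $(0,\delta_0]$. Their assumption A1 implies this for small $\delta_0$.

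**Corollary 1.** *Assume K1–K3, and consider the points $x$ that satisfy (7). Outside a set of packing dimension zero, the following hold.*

*(a) If (1) holds, then $\beta=k$.*

*(b) If $x$ is a monotone point and $R_n(x)\sim Cn^{-\tau}$ with $0<\tau<1$, then $\tau=2k/(2k+1)$.*

*Outside a Lebesgue null set, the following hold.*

*(c) If $x$ is a monotone point and $R_n(x)\asymp n^{-\tau}$ with $0<\tau<1$, then $\tau=2k/(2k+1)$.*

*(d) If $b(x,\delta)=O(\delta^\beta)$ for some $\beta>0$ with $\beta\ne k$, then $\liminf_n n^{2\beta/(2\beta+1)}R_n(x)=0$.*

Part (d) applies to every $\beta$-Hölder density with $\beta<k$. For such a density, the minimax rate $n^{-2\beta/(2\beta+1)}$ is the exact order of the oracle risk at almost no point of $\{f>0\}$.

## 5 Discussion

With a Gaussian or Epanechnikov kernel, every point outside a set of dimension zero is of one of two kinds. Either the power-law assumption fails, or it holds with $\beta=2$ and leads to the bandwidth rate $n^{-1/5}$. The guarantees obtained by estimating the exponent thus cover special points, such as the cusp in the simulations of Bibaut and van der Laan. They cannot yield non-classical rates throughout an interval, however rough the curve is there.

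This does not conflict with their results. A dose is often of interest because it is special, for example a regulatory threshold. Their method also applies to propensity score truncation, where there is no location variable and our argument does not apply.

We have treated symmetric kernels in one variable. We do not know whether monotonicity can be dropped from parts (b) and (c) of Corollary 1. We have also not determined whether the exceptional set for the Laplace kernel is always null.

## 6 Appendix

### 6.1 Proofs of the lemmas

**Proof of Lemma 1.** Let $\rho(t)=(1+t^2)^{-m-2}$ and $\phi=-\rho^{(k-1)}$. For odd $j$, let $\psi_j=2\rho^{(k-1+j)}/j!$, which is an even function.

Fix $\theta'\in(\theta,\pi/2)$ and put $d_0=\frac12\cos\theta'$. The sector $|\arg t|\le\theta'$ is at distance $2d_0$ from the poles $\pm i$. Cauchy's estimates for $\rho^{(k-1)}$ give, on this sector,
$$|\psi_j(t)|\le Cd_0^{-j}(1+|t|)^{-2m-4}. \tag{8}$$
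For real $t$ and $|d|<d_0$, Taylor expansion gives $\phi(t-d)-\phi(t+d)=\sum_{j\text{ odd}}d^j\psi_j(t)$. Hence
$$\Delta H_r(x,rd)=\sum_{j\text{ odd}}d^j\int f(x+rt)\psi_j(t)\,dt. \tag{9}$$

We now write $\psi_j$ as a scale mixture of $K$. In $\tilde\psi_j(s)=2\int_0^\infty t^s\psi_j(t)\,dt$, rotate the ray of integration to $\arg t=\theta'\operatorname{sgn}(\Im s)$. By (8),
$$|\tilde\psi_j(s)|\le Cd_0^{-j}e^{-\theta'|\Im s|}\quad\text{on the strip } -1/2\le\Re s\le m+1 .$$
Integration by parts shows that $\tilde\psi_j$ vanishes at $0,2,\dots,k-2$. By K2, the ratio $W_j=\tilde\psi_j/\tilde K$ is holomorphic near the strip, and $W_j(0)=0$. By K3, and by the maximum principle on small discs around the zeros of $\tilde K$,
$$|W_j(s)|\le Cd_0^{-j}e^{-(\theta'-\theta)|\Im s|}.$$

Define
$$\omega_j(v)=\frac1{2\pi i}\int_{\Re s=c}W_j(s)v^{-s}\,ds .$$
This function is real and does not depend on $c\in[-1/2,m+1]$. The two extreme values of $c$ give (i). By Mellin inversion, $\int_0^\infty v^s\omega_j(v)\,dv/v=W_j(s)$ inside the strip.

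The function $t\mapsto\int_0^\infty v^{-1}K(t/v)\,\omega_j(v)\,dv/v$ is even and integrable. On $\Re s=0$ its Mellin transform is $\tilde KW_j=\tilde\psi_j$, so it equals $\psi_j$ almost everywhere. By Fubini's theorem and $W_j(0)=0$,
$$\int f(x+rt)\psi_j(t)\,dt=\int_0^\infty\Psi_{x,rv}\,\omega_j(v)\frac{dv}v=B_j(x,r).$$
Together with (9), this proves (ii).

For (iii), note that $a_j=W_j$ on $(0,m)$. For even $l$, integration by parts and analytic continuation give
$$\widetilde{\rho^{(l)}}(s)=s(s-1)\cdots(s-l+1)\,\frac{\Gamma(z)\Gamma(m+2-z)}{\Gamma(m+2)},\qquad z=\frac{s-l+1}2,$$
for $-1<\Re s<l+2m+3$. The poles of $\Gamma(z)$ cancel the odd roots of the polynomial. So the zeros of this transform are exactly $0,2,\dots,l-2$, all simple. Taking $l=k$ shows that $W_1$ has no zero in $(0,m)$. Taking $l=k+2$ shows that the only zero of $W_3$ in $(0,m)$ is $k$. ∎

**Proof of Lemma 2.** After multiplying $f$ by a constant, we may assume that the $c_i$ are positive and sum to one. All constants below depend only on $K$, $m$ and $J$.

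Let $0<d\le d_0/2$ and $r=D/d$. By (5) and Lemma 1(i),
$$d^\beta B_j(x_i,r)=c_ia_j(\beta)+O(d_0^{-j}\epsilon d^{-m}),\qquad |a_j(\beta)|\le Cd_0^{-j}.$$
Applying (4) to $H_r$ gives
$$\sum_{j\text{ odd}}d^j\{B_j(x_2,r)-q^jB_j(x_1,r)-p^jB_j(x_3,r)\}=0 .$$
Put $S_j=c_2-q^jc_1-p^jc_3$ and multiply by $d^{\beta-1}$. We obtain
$$a_1(\beta)S_1+d^2a_3(\beta)S_3=O(d^4+\epsilon d^{-m}).$$
The same relation holds with $d/2$ in place of $d$. Since $|a_1|$ and $|a_3|$ are bounded below on $J$, solving the two relations gives
$$|S_1|+|S_3|\le\xi,\qquad\text{where }\xi=C(d^2+\epsilon d^{-m-2}).$$

Choose $d$, and then $\epsilon$, so that $\xi\le\min(1/2,\eta/8)$. From $S_1\ge1-2(c_1+c_3)$ we get $c_1+c_3\ge1/4$. Therefore
$$\xi\ge S_3-S_1=c_1q(1-q^2)+c_3p(1-p^2)\ge pq(c_1+c_3)\ge\min(p,q)/8 .$$
∎

### 6.2 Proof of Theorem 2

**Step 1: averaging over scales.** Fix an integer $m>k$, a number $\alpha\in(0,m)$ and an integer $L>1$. Let $\bar H_r=\int_1^Lu^{3-\alpha}H_{ru}\,du/u$. This function is smooth. By Lemma 1, for $|h|<d_0r$,
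$$\Delta\bar H_r(x,h)=\sum_{j\text{ odd}}(h/r)^jG_j(x,r),\qquad G_j(x,r)=\int_1^Lu^{3-j-\alpha}B_j(x,ru)\frac{du}u. \tag{10}$$
We claim that each $x\in\mathcal E_\asymp(f)$ admits integers $m,L,M$, a rational $\alpha$ and a sign $\varsigma$ such that
$$\varsigma G_3(x,r)\ge r^m,\qquad|G_j(x,r)|\le M^j\varsigma G_3(x,r)\qquad\text{for all odd }j\text{ and all }r\le1/M. \tag{11}$$

Suppose that $\Lambda^{-1}\lambda\le|b(x,\cdot)|\le\Lambda\lambda$ near zero, with $\lambda\in RV_\beta$. Choose $m>\max(k,\beta)$, and use (3) with $\beta_+<m$. Let $\varsigma$ be the sign of $a_3(\beta)b(x,\delta)$ for small $\delta$. First take $\alpha=\beta$. A change of variables gives
$$G_3(x,r)=\int_0^\infty b(x,rt)\,t^{-\beta}\,\Omega(t)\frac{dt}t,\qquad\Omega(t)=\int_0^\infty 1_{[v,Lv]}(t)\,v^\beta\omega_3(v)\frac{dv}v .$$
Since $\int|1_{[v,Lv]}-1_{[1,L]}|\,dt/t\le2|\log v|$, we have
$$\int_0^\infty|\Omega-a_3(\beta)1_{[1,L]}|\frac{dt}t\le C_0,$$
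with $C_0$ independent of $L$.

For each $t$, the limit points of $|b(x,rt)|t^{-\beta}/\lambda(r)$ as $r\to0$ lie in $[\Lambda^{-1},\Lambda]$. By Lemma 1(i), $t^{-\beta}\Omega(t)$ is $O(t^{1/2})$ at zero and $O(t^{-m-1})$ at infinity. So (3) provides an integrable dominating function, and Fatou's lemma gives
$$\liminf_{r\to0}\frac{\varsigma G_3(x,r)}{\lambda(r)}\ge\frac{|a_3(\beta)|\log L}\Lambda-\Lambda C_0 .$$
Choose $L$ so that the right side is at least $3$.

By (3), $|B_j(x,ru)|\le Cd_0^{-j}\lambda(r)$ for $1\le u\le L$ and small $r$. Replacing $\beta$ by a close enough rational $\alpha$ therefore changes $G_3$ by at most $\lambda(r)$. For small $r$ we then have $\varsigma G_3\ge\lambda(r)\ge r^m$ and $|G_j|\le Cd_0^{-j}\lambda(r)$. This proves (11).

There are countably many choices of $(m,L,M,\alpha,\varsigma)$. It remains to show that the set $F$ of points satisfying (11) for one choice is null. Replacing $f$ by $-f$ if necessary, assume $\varsigma=1$.

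**Step 2: $F$ contains no long, nearly equally spaced sequence.** Let $\kappa>0$ be a small constant depending only on $M$ and $d_0$, and let $r$ be small. Suppose that $x_0<\dots<x_N$ are points of $F$ with consecutive spacings in $[\kappa r,3\kappa r]$. We show that $N\le C\log(1/r)$.

Write $e_i=G_1(x_i,r)$, $\gamma_i=G_3(x_i,r)>0$ and $\Sigma_i=\gamma_{i-1}+\gamma_i+\gamma_{i+1}$. For the triple $x_{i-1},x_i,x_{i+1}$ we have $p,q\in[1/4,3/4]$ and $d=D/r\in[2\kappa,6\kappa]$.

Apply (4) to $\bar H_r''$ and to $\bar H_r$. The expansion of $\Delta\bar H_r''$ is the second derivative of (10) in $h$. Bounding the terms with $j\geq5$ by (11), we get
$$q\gamma_{i-1}+p\gamma_{i+1}=\gamma_i+O(\kappa^2)\Sigma_i,$$
$$qe_{i-1}+pe_{i+1}-e_i=d^2\{\gamma_i-q^3\gamma_{i-1}-p^3\gamma_{i+1}+O(\kappa^2)\Sigma_i\}.$$
For small $\kappa$, the first relation gives $\Sigma_i\le6\gamma_i$. Also $q^3\gamma_{i-1}+p^3\gamma_{i+1}\le\frac9{16}(q\gamma_{i-1}+p\gamma_{i+1})$. So the expression in braces is at least $\gamma_i/4$, and
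$$qe_{i-1}+pe_{i+1}-e_i\ge\kappa^2\gamma_i .$$

Define the slopes $s_i=r(e_{i+1}-e_i)/(x_{i+1}-x_i)$. The left side of the last display equals $pqd(s_i-s_{i-1})$. Together with (11), this yields
$$s_i-s_{i-1}\ge\kappa\gamma_i/2,\qquad\max(|s_{i-1}|,|s_i|)\le6M\gamma_i/\kappa,\qquad r^m\le\gamma_i .$$
Hence $\int_{s_{i-1}}^{s_i}ds/(r^m+|s|)\ge c$ for a constant $c>0$ independent of $i$ and $r$. Since $b$ is bounded, so are the $e_i$ and the $s_i$, uniformly in $r$. Summing over $i$,
$$(N-1)c\le\int_{-C}^C\frac{ds}{r^m+|s|}\le C\log(1/r).$$

**Step 3: counting gaps.** Put $\ell=\kappa r$, and cut an interval of length $(2N+1)\ell$ into pieces of length $\ell$. If every piece meets $F$, one point from every second piece gives a sequence as in Step 2. So, for all small $\ell$, every interval of length $R(\ell)=C\ell\log(1/\ell)$ contains an open interval of length $\ell$ disjoint from $\bar F$.

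Let $F'$ be the intersection of $\bar F$ with a compact interval, and let $|F'|$ be its Lebesgue measure. Let $\mathcal N(\ell)$ count the bounded components of $\mathbb R\setminus F'$ of length at least $\ell$.

Partition $\mathbb R$ into intervals of length $R(\ell)$. At least $|F'|/R(\ell)$ of them meet $F'$. Each of these also meets a component of length at least $\ell$, and a component can meet at most two of them. Thus
$$\mathcal N(\ell)\ge\frac{|F'|}{2R(\ell)}-2 .$$
The integral $\int_0^\infty\mathcal N(\ell)\,d\ell$ is the total length of the bounded components, so it is finite. But $1/R(\ell)$ is not integrable at zero. Therefore $|F'|=0$. ∎

### 6.3 Proof of Theorem 3

**Necessity.** Assume (a), and fix an integer $m>\max(k,\beta)$ and $\epsilon>0$. Choose $\delta_1$ such that $|b(x,\delta)-c\delta^\beta|\le\epsilon|c|\delta^\beta$ for $x\in E$ and $\delta\le\delta_1$. For $Dv>\delta_1$, boundedness of $b$ gives
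$$|b(x,Dv)-c(Dv)^\beta|\le C(Dv)^\beta\le CD^\beta v^m(D/\delta_1)^{m-\beta}.$$
So (5) holds with $c_i=cD^\beta$ for all triples in $E$ of small enough diameter. By Lemma 2, $E$ is sparse.

**Sufficiency, step 1: the case of two points.** Define a continuous function $\varphi$ by $\varphi(t)=\operatorname{dist}(t,\{0,1\})^\beta$ on $[0,1]$, and by
$$\varphi(1+t)=\varphi(-t)=2t^\beta-\varphi(t)\qquad\text{for }t\ge0 .$$
Then $\varphi(1-t)=\varphi(t)$ for all $t$, and
$$\varphi(x+t)+\varphi(x-t)=2|t|^\beta\qquad\text{for }x\in\{0,1\},\ t\in\mathbb R. \tag{12}$$

The correction $\zeta=\varphi-\operatorname{dist}(\cdot,\{0,1\})^\beta$ vanishes on $[-1/2,3/2]$. For $t\ge1$ it satisfies $\zeta(t+1)+\zeta(t)=t^\beta-(t-1)^\beta$, and the right side is positive and monotone in $t$. An alternating sum of positive monotone terms is bounded by its largest term. With the symmetry of $\zeta$, this gives
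$$|\zeta(t)|\le C(1+|t|)^{(\beta-1)_+}. \tag{13}$$

**Step 2: one correction for each gap.** Let $E$ be sparse. For a bounded component $I=(a,a+\ell)$ of $\mathbb R\setminus E$, put
$$\epsilon_I=\max\{2\eta_E(\ell+\sqrt\ell),\sqrt\ell\}.$$
This tends to zero with $\ell$.

A point of $E$ at distance $s$ from $I$ is either *near*, meaning $s\le\epsilon_I\ell$, or *far*, meaning $s\ge\ell/\epsilon_I$. This is clear if $s=0$ or $s>\sqrt\ell$. Otherwise, the triple formed by the point and the ends of $I$ gives $\min(s,\ell)\le\epsilon_I\max(s,\ell)$.

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,1/20]$ and to zero on $[1/10,\infty)$. Define
$$\zeta_I(y)=\ell^\beta\zeta\Big(\frac{y-a}\ell\Big)\chi\Big(\frac{\epsilon_I\operatorname{dist}(y,I)}\ell\Big),\qquad f_0=\operatorname{dist}(\cdot,E)^\beta+\sum_{I:\ \epsilon_I\le1/20}\zeta_I .$$

Suppose that a term $\zeta_I(y)$ of the sum is nonzero, and let $s=\operatorname{dist}(y,I)$. Then $\ell/2\le s\le\ell/(10\epsilon_I)$. The near points are at distance between $0.9s$ and $3.1s$ from $y$, and the far points are at distance at least $9s$. Hence $0.9s\le\operatorname{dist}(y,E)\le s$.

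The near points are thus exactly the points of $E$ within $5\operatorname{dist}(y,E)$ of $y$, and $I$ is the longest gap between them. So $y$ determines $I$, and at most one term is nonzero at each point. By (13),
$$|\zeta_I(y)|\le Cs^{(\beta-1)_+}\ell^{\min(\beta,1)}\le Cs^\beta. \tag{14}$$
It follows that $|f_0|\le C\operatorname{dist}(\cdot,E)^\beta$. Since $s\le\sqrt\ell$, the series converges uniformly, so $f_0$ is continuous.

**Step 3: the power law.** We claim that
$$t^{-\beta}\{f_0(x+t)+f_0(x-t)\}\to2\quad\text{as }t\downarrow0,\text{ uniformly in }x\in E. \tag{15}$$
It suffices to prove convergence along a subsequence of any sequence with $x_n\in E$ and $t_n\downarrow0$.

Pass to a subsequence along which the distance functions of the sets $(E-x_n)/t_n$ converge locally uniformly. The limit is the distance function of a closed set $Z$ containing $0$. Because $E$ is sparse, $Z$ has at most two points. If $Z=\{z,z+w\}$ with $w>0$, then for large $n$ there is a gap $I_n$ of $E$ whose rescaled ends converge to $z$ and $z+w$, and $\epsilon_{I_n}\to0$.

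Let $y=\pm1$. A gap that contributes to $f_0(x_n+t_ny)$ lies within $O(t_n)$ of $x_n$. If it is not $I_n$, its length is $o(t_n)$. Indeed, otherwise its rescaled ends would converge along a subsequence to two distinct points of $Z$, and it would coincide with $I_n$. By (14), such a gap contributes $o(t_n^\beta)$. Consequently
$$t_n^{-\beta}f_0(x_n+t_ny)\to\begin{cases}1&\text{if }Z=\{0\},\\ w^\beta\varphi((y-z)/w)&\text{if }Z=\{z,z+w\}.\end{cases}$$
In the second case $-z/w\in\{0,1\}$, so by (12) the limits for $y=1$ and $y=-1$ add up to $2$. This proves (15).

Let $\chi_1\geq0$ be continuous, compactly supported and equal to one near $E$. For suitable $c_1,c_2>0$, the function $f=c_1\chi_1(1+c_2f_0)$ is a density. It equals $c_1$ on $E$, and $|f(x+t)-f(x)|\le C|t|^\beta$ for $x\in E$ and all $t$. By (15), K1 and dominated convergence, $\delta^{-\beta}b(x,\delta)\to c_1c_2\tilde K(\beta)$ uniformly on $E$. The limit is nonzero by K2.

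**Gauge functions.** Let $\epsilon_j=\sup_{t\le3^{-j}}|\log\Phi(t)/\log t|$. Choose a nondecreasing sequence $\mu_j\ge\log3$ with $\mu_j\to\infty$ and $\mu_j\epsilon_j\to0$. Starting from $[0,1]$, keep at step $j$ the two end subintervals of relative length $e^{-\mu_j}$ in each interval. This leaves $2^j$ intervals of a common length $\ell_j$.

The resulting Cantor set is sparse. Indeed, a triple that is first split at step $j$ has $\min(p,q)\le3e^{-\mu_j}$, and $j\to\infty$ as the diameter of the triple tends to zero.

For large $j$ we have $\Phi(\ell_j)\ge e^{-j\mu_j\epsilon_j}\ge2^{-j}$. Under the natural probability measure on the Cantor set, an interval of length $t\in[\ell_{j+1},\ell_j)$ has mass at most $2^{1-j}\le4\Phi(t)$. The mass distribution principle gives positive Hausdorff $\Phi$-measure. ∎

### 6.4 Proof of Theorem 4

We use Lavrentiev's theorem, a special case of Mergelyan's theorem (Rudin, 1987, Theorem 20.5). It states that if a compact subset of $\mathbb C$ has empty interior and connected complement, then every continuous function on it is a uniform limit of polynomials.

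**Step 1: a formula for the bias.** Let $U$ be a rational function that vanishes at infinity and has all its poles in the open lower half-plane. For the Laplace kernel,
$$\int K(u)U(x+\delta u)\,du-U(x)=\delta^2\int_0^\infty\partial_y^3U(x+iy)\,\{1-\cos(y/\delta)\}\,dy. \tag{16}$$
To see this, note that for $e^{i\xi z}$ in place of $U(z)$, with $\xi>0$, both sides equal $-e^{i\xi x}\delta^2\xi^2/(1+\delta^2\xi^2)$. By partial fractions, $U(z)=\int_0^\infty e^{i\xi z}\hat U(\xi)\,d\xi$ with $\hat U$ bounded and exponentially decaying. Fubini's theorem then gives (16).

**Step 2: building blocks.** Fix $N\geq2$, put $Q=2N$, and let $\mathcal C=\mathcal C_N\subset[0,1)$ be the compact set (6). Let
$$X=\{x+iy:\ x\in\mathcal C+\mathbb Z,\ y\ge0\}.$$
Choose a continuous $\chi\ge0$, with compact support in $(0,\infty)$, such that $\sum_{j\in\mathbb Z}\chi(Q^jy)=1$ for all $y>0$. The function
$$T(x+iy)=1_{\mathcal C}(x)\,y^{\beta-3}\chi(y)$$
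is continuous and compactly supported on $X$.

The set $X$ has empty interior. Its complement consists of the lower half-plane and vertical strips attached to it, so it is connected. Lavrentiev's theorem therefore applies to the image of $X\cup\{\infty\}$ under $z\mapsto1/(z+i)$.

Apply it to the function $(z+i)^6T(z)$, divide the approximant by $(z+i)^6$, and integrate three times. For each $\epsilon>0$ this gives a polynomial $U_\epsilon$ in $1/(z+i)$, with $U_\epsilon(z)=O(|z|^{-3})$ at infinity, such that
$$|\partial_y^3U_\epsilon(z)-T(z)|\le\epsilon|z+i|^{-6}\qquad\text{on }X. \tag{17}$$
The quantity $M(\epsilon)=\sup_{x\in\mathbb R}\sum_{l\in\mathbb Z}|U_\epsilon(x+l)|$ is finite. Choose $\epsilon_j\in(0,1]$ tending to zero so slowly that $M(\epsilon_j)\le M(1)+j$.

**Step 3: the sum over scales.** Let $A_j\subset Q^{-j}\mathbb Z$ be the set of partial sums of length $j$ in (6), with $A_0=\{0\}$. The series
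$$f_N(x)=\Re\sum_{j\ge0}Q^{-j\beta}\sum_{a\in A_j}U_{\epsilon_j}(Q^j(x-a))$$
converges uniformly on $\mathbb R$, so $f_N$ is bounded and continuous.

Fix $x\in\mathcal C$. For each $j$, the numbers $Q^j(x-a)$, $a\in A_j$, lie in $\mathcal C+\mathbb Z$ and differ by nonzero integers. Exactly one of them lies in $\mathcal C$. Put
$$V(y)=\Re\sum_{j\ge0}Q^{j(3-\beta)}\sum_{a\in A_j}(\partial_y^3U_{\epsilon_j})(Q^j(x-a)+iQ^jy).$$
By (17),
$$y^{3-\beta}V(y)=\sum_{j\ge0}\chi(Q^jy)+O\Big(\sum_{j\ge0}\epsilon_j\frac{(Q^jy)^{3-\beta}}{(1+Q^jy)^5}\Big).$$
The first sum is at most one, and it equals one for small $y$. The second is bounded, and it tends to zero as $y\to0$ because $\epsilon_j\to0$. So $V(y)\sim y^{\beta-3}$ as $y\to0$. The same estimate bounds the sum of the absolute values of the terms of $V$ by $Cy^{\beta-3}$.

We may therefore sum (16) over the terms of $f_N$. By dominated convergence, the bias of $f_N$ satisfies
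$$b(x,\delta)=\delta^2\int_0^\infty V(y)\{1-\cos(y/\delta)\}\,dy\sim c_\beta\delta^\beta,\qquad c_\beta=\int_0^\infty y^{\beta-3}(1-\cos y)\,dy\in(0,\infty).$$
If $\beta<1$, then $y^{\beta-2}\min(1,y)$ is integrable. We may then differentiate under the integral and use dominated convergence again:
$$\delta\,\partial_\delta b(x,\delta)=2b(x,\delta)-\delta\int_0^\infty V(y)\,y\sin(y/\delta)\,dy\sim\{2c_\beta-(2-\beta)c_\beta\}\delta^\beta=\beta c_\beta\delta^\beta .$$

**Step 4: dimension one.** Let $\chi_1\ge0$ be continuous, supported in $[-1,2]$ and equal to one on $[-1/2,3/2]$. Normalize the function
$$x\mapsto\sum_{N\ge2}2^{-N}\chi_1(x-3N)\Big\{2+\frac{f_N(x-3N)}{\|f_N\|_\infty}\Big\}$$
to obtain a density $f$. Changing a bounded function outside a neighborhood of $x$ changes $b(x,\delta)$ and $\partial_\delta b(x,\delta)$ by exponentially small amounts. So the conclusions of Step 3 hold for $f$, with positive constants, on $E=\bigcup_{N\ge2}(3N+\mathcal C_N)$. This set has Hausdorff dimension $\sup_N\log N/\log(2N)=1$. ∎

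### 6.5 Proof of Corollary 1

The two exceptional sets are $\mathcal E_\sim(f)$ and $\mathcal E_\asymp(f)$. Part (a) is immediate.

For the other parts, relate $\tau$ and $\beta$ by $\tau=2\beta/(2\beta+1)$. Put $u=\delta n^{1/(2\beta+1)}$ and $\Theta(\delta)=b(x,\delta)^2\delta^{-2\beta}$. By (7), as $\delta\to0$,
$$n^\tau\{b(x,\delta)^2+\sigma^2(x,\delta)/n\}=\Theta(\delta)u^{2\beta}+\frac{\nu+o(1)}u. \tag{18}$$

Suppose that $R_n\ge cn^{-\tau}$ for large $n$, with $c>0$. As $\delta\to0$, choose $n$ so that $u\to2\nu/c$. Then (18) gives $\liminf_{\delta\to0}\Theta(\delta)>0$. If also $b=O(\delta^\beta)$, then $|b|\asymp\delta^\beta$, which for $\beta\neq k$ places $x$ in $\mathcal E_\asymp(f)$. This proves (d).

Now let $x$ be a monotone point with $R_n\asymp n^{-\tau}$. Take bandwidths $\delta_n$ whose risk is $(1+o(1))R_n$, and let $u_n$ be the corresponding values of $u$. Since $|b|$ is positive and nondecreasing, $\delta_n\to0$. By (18), $u_n\ge c'$ for some $c'>0$. Monotonicity then gives
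$$b(x,c'n^{-1/(2\beta+1)})^2\le b(x,\delta_n)^2\le Cn^{-\tau},$$
and hence $b=O(\delta^\beta)$. So $|b|\asymp\delta^\beta$, which proves (c).

Finally, suppose in addition that $n^\tau R_n\to C_*\in(0,\infty)$. There is a unique $\Theta_*>0$ with $\min_u(\Theta_*u^{2\beta}+\nu/u)=C_*$, and the minimizer $u_*$ is unique. Choosing $n$ so that $u\to u_*$ in (18) gives $\liminf_{\delta\to0}\Theta(\delta)\ge\Theta_*$.

Evaluating (18) at $\delta_n$ then forces $u_n\to u_*$ and $\Theta(\delta_n)\to\Theta_*$. In particular $\delta_{n+1}/\delta_n\to1$, so monotonicity of $|b|$ gives $\Theta(\delta)\to\Theta_*$ as $\delta\to0$. Thus $|b(x,\cdot)|\in RV_\beta$, and $\beta=k$ unless $x\in\mathcal E_\sim(f)$. This proves (b). ∎
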